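\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Tw}{\mathrm{Tw}}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}

\title{A Quadratic Barrier for Tolerant Stabilizer Testing by Repeated Tests}
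\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iyer and Liang distinguish mixed states of stabilizer fidelity at least $\eps_1$ from those of stabilizer fidelity at most $\eps_2=\eps_1^{O(1)}$ by repeating a six-copy test. We show that no two-outcome test on a constant number of copies brings the exponent below $2$, however often it is repeated. For fixed $\delta>0$, small $\eps_1$, $n\ge3\log(1/\eps_1)$ qubits and $\eps_1^{2-\delta}\le\eps_2\le\eps_1/2$, the number of copies per iteration needed to separate the two cases at all is $\Theta(\tau)$, where $\tau=\log^2(1/\eps_1)/\log(\eps_1/\eps_2)$. If the test is repeated only $\mathrm{poly}(1/\eps_1)$ times, then it needs $\Omega(\tau/\eps_1)$ copies. For mixed state inputs, the quadratic barrier extends to adaptive testers that run $2^{o(n)}$ constant-copy iterations and keep at most $n/8$ classical bits from each.
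\end{abstract}

\section{Introduction}

The \emph{stabilizer fidelity} of an $n$-qubit state $\rho$ is
\[
\calF(\rho)\coloneqq\max_{\ket\phi}\braket{\phi|\rho|\phi},
\]
where $\ket\phi$ ranges over stabilizer states. Call $\rho$ \emph{close} if $\calF(\rho)\ge\eps_1$ and \emph{far} if $\calF(\rho)\le\eps_2$. A tolerant stabilizer tester receives copies of a possibly mixed state that is close or far, and must say which with probability at least $2/3$. The standard way to build one is to fix a two-outcome measurement on a few copies, repeat it, and count acceptances. We ask how much any measurement can achieve in this role.

\begin{problem}
A \emph{$t$-copy test} is an operator $0\preceq M\preceq I$ on $t$ copies of $n$ qubits. Given $\eps_1,\eps_2,n$ and $t$, determine the best \emph{margin}
\[
\Delta(t)\coloneqq\max_M\Big(\min_{\rho\ \mathrm{close}}\tr(M\rho^{\otimes t})-\max_{\rho\ \mathrm{far}}\tr(M\rho^{\otimes t})\Big).
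\]
\end{problem}

A tester that repeats a fixed $t$-copy test needs at least $1/(3\Delta(t))$ iterations (Fact~\ref{fact:repeat}). In particular, there is no such tester when $\Delta(t)=0$.

Gross, Nezami and Walter \cite{GNW21} gave a six-copy test for stabilizer states, and \cite{GIKL24} showed that it is tolerant when $\eps_1$ is large. For pure inputs, \cite{AD24,ABD24,BvDH24,MT24} proved that it works whenever $\eps_2\le\eps_1^{C}$ for a large constant $C$. Iyer and Liang \cite{IL24} obtained this guarantee for mixed inputs. Their test uses six copies per iteration to estimate
\[
\eta(\rho)\coloneqq2^{-n}\sum_{x\in\F_2^{2n}}\tr(W_x\rho)^6,
\]
where the $W_x$ are the Weyl operators, and they prove that $\eta(\rho)\ge\calF(\rho)^6$ and $\calF(\rho)\ge\Omega(\eta(\rho)^{1089})$. The recent survey \cite{BCDG26} identifies the polynomial gap as the main limitation of this line of testers.

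The statistic $\eta$ itself cannot give an exponent below $6$. A depolarized stabilizer state on many qubits has $\eta\approx\calF^6$, while a tensor product of maximally mixed qubits and $\ket0$ qubits has $\eta=\calF$. These examples leave open whether a better test, on sixty copies say, has exponent close to $1$.

\subsection{This Work}

We show that it does not, and we determine how many copies per iteration a subquadratic gap costs. Logarithms are base $2$. Throughout, we assume that
\[
\eps_1^2\le\eps_2\le\eps_1/2\qquad\text{and}\qquad n\ge3\log(1/\eps_1),
\]
and we write
\[
L\coloneqq\log(1/\eps_1),\qquad K\coloneqq\eps_1/\eps_2,\qquad\tau\coloneqq L^2/\log K.
\]
Thus $L\le\tau\le L^2$.

\begin{theorem}\label{thm:barrier}
There is a constant $C$ such that the following holds for all sufficiently small $\eps_1$. If
\[
\eps_2\ge C\,2^{t/2}L^4\eps_1^2,
\]
then there are a distribution over close pure states and a distribution over far pure states with exactly the same $t$-th moment $\Ex[\psi^{\otimes t}]$. In particular, $\Delta(t)=0$.
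\end{theorem}

So a constant number of copies per iteration forces $\eps_2\le\eps_1^{2-o(1)}$. Past this barrier, we determine the margin up to a constant factor in the exponent.

\begin{theorem}\label{thm:margin}
For every $\delta\in(0,1)$ there are $c,C>0$ such that, if $\eps_1$ is sufficiently small and $\eps_2\ge\eps_1^{2-\delta}$, then
\begin{enumerate}[(a)]
\item $\Delta(t)=0$ for $t\le c\tau$,
\item $\Delta(t)\le(t\eps_1/\tau)^{c\tau}$ for $t\le c\tau/\eps_1$,
\item $\Delta(t)\ge(t\eps_1/\tau)^{C\tau}$ for $C\tau\le t\le c\tau/\eps_1$.
\end{enumerate}
Parts (a) and (b) remain true if the input is promised to be pure.
\end{theorem}

The least number of copies per iteration is therefore $\Theta(\log(1/\eps_1))$ when $\eps_2=\eps_1^{1.99}$, and $\Theta(\log^2(1/\eps_1))$ when $\eps_2=\eps_1/2$. Keeping the polynomial sample complexity of \cite{IL24} costs exponentially more copies per iteration.

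\begin{corollary}\label{cor:poly}
Fix $\delta\in(0,1)$ and $D>0$, let $\eps_1$ be sufficiently small, and let $\eps_2\ge\eps_1^{2-\delta}$. A tolerant tester that repeats a fixed $t$-copy test at most $\eps_1^{-D}$ times has $t=\Omega_{\delta,D}(\tau/\eps_1)$.
\end{corollary}

One might hope to avoid the barrier by combining several tests, or by choosing them adaptively. Define a \emph{short-output tester} to be one that in each iteration measures $t$ fresh copies with a POVM having at most $2^{n/8}$ outcomes. The POVM may depend arbitrarily on earlier outcomes and on private randomness. No quantum state is carried between iterations.

\begin{theorem}\label{thm:adaptive}
For every integer $j\ge1$ there is a constant $C$ such that the following holds for all sufficiently small $\eps_1$. If $\theta_0\coloneqq CL^4\eps_1^2/\eps_2\le1$, then a short-output tester with $N$ iterations that is correct on mixed state inputs satisfies
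\[
N\left(\binom{t}{j+1}\theta_0^{\,j+1}+C\,2^{-n/8}\right)\ge\frac16.
\]
\end{theorem}

For constant $t$, taking $j=t$ gives $N=\Omega(2^{n/8})$. Taking $j$ large shows that $\mathrm{poly}(1/\eps_1)$ iterations, independent of $n$, require $t\ge\eps_1^{-\delta+o(1)}$ when $\eps_2=\eps_1^{2-\delta}$.

The proofs rest on three constructions:
\begin{enumerate}
\item Noisy quadratic phase states, whose low moments we match exactly by reweighting random phase states (Sections~\ref{sec:instances} and~\ref{sec:repeated}).
\item A test built from the projector onto the span of stabilizer tensor powers, which we analyze on mixed states (Section~\ref{sec:test}).
\item Two individual states with equal Clifford-twirled moments and quadratically different stabilizer fidelities, which we then depolarize (Section~\ref{sec:adaptive}).
\end{enumerate}

\begin{remark}
The lower bounds place no restriction on the gates, ancillas or time used within an iteration. They do not apply to testers that store entire Bell samples across iterations and process them jointly. We make no claim about the running time of the test in Theorem~\ref{thm:margin}(c).
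\end{remark}

Iyer and Liang ask whether the soundness bound of \cite{MT24}, and later improvements for pure states, can be matched for mixed states. As a by-product of Section~\ref{sec:test}, Appendix~\ref{app:transfer} shows that every bound $\calF\ge\Omega(\eta^\kappa)$ carries over, up to a squared logarithm.

\paragraph{Related Works}
Five copies do not suffice to test stabilizer states with dimension-independent advantage (see \cite{BEL25} and the references there), and \cite{BL25} relates the optimal six-copy test on pure states to a stabilizer entropy. Lower bounds for single-copy testers and for limited quantum memory appear in \cite{HH24,AS26}. These concern exact testing, and none of them restricts the gap once six or more copies can be measured jointly. The algorithm of \cite{CGYZ24} estimates stabilizer fidelity to any accuracy, with a number of copies that grows with $n$. The recursion in Section~\ref{sec:test} adapts its stabilizer bootstrapping step.

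Repeated tests are the quantum counterpart of two-sided proximity-oblivious testers \cite{GS16}. Codeword phase states were compared with random phase states through the dual code in \cite{AAGW26}, where it is noted that this comparison gives only a constant bound for noiseless quadratics. The truncated likelihood ratio that we use comes from pseudo-calibration \cite{BHK19}, and correcting approximate moments by duality and hypercontractivity is in the spirit of \cite{OZ18}. The overlap of $\psi\otimes\bar\psi$ with a maximally entangled state was used in \cite{BBC19} to show that stabilizer fidelity is not multiplicative. The simulation in Section~\ref{sec:adaptive} follows the usual pattern of statistical query lower bounds \cite{Kea98}.

\section{Preliminaries}

\subsection{Boolean Fourier Analysis}

Let $d=2^k$, and index the coordinates of $z\in\{\pm1\}^d$ by $\F_2^k$. For $S\subseteq\F_2^k$, put $\chi_S(z)=\prod_{a\in S}z_a$. A function $f=\sum_S\widehat f(S)\chi_S$ has level-$w$ part $f^{=w}=\sum_{\abs S=w}\widehat f(S)\chi_S$. Norms of functions, and unlabeled expectations over $z$, refer to the uniform distribution.

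\begin{fact}[{Hypercontractivity \cite[Theorem 9.21]{OD14}}]\label{fact:hyper}
If $g$ is real of degree at most $m$ and $q\ge2$, then $\norm g_q\le(q-1)^{m/2}\norm g_2$.
\end{fact}

Together with $\norm g_2\le\norm g_1^{1/3}\norm g_4^{2/3}$, this gives $\norm g_4\le6^m\norm g_1$.

\subsection{Stabilizer States}

We write $\psi$ for the density matrix of $\ket\psi$, and $\phi$ always denotes a stabilizer state. The definitions of $\calF$ and $\eta$ extend to all positive semidefinite matrices. The Weyl operators are the $4^n$ Hermitian Pauli strings, and $W_xW_y=(-1)^{[x,y]}W_yW_x$ for the symplectic product $[\cdot,\cdot]$. The \emph{Pauli projectors} are $P_x^\pm=(I\pm W_x)/2$. The \emph{phase state} of $z\in\{\pm1\}^d$ is
\[
\ket{\psi_z}\coloneqq d^{-1/2}\sum_{a\in\F_2^k}z_a\ket a.
\]
We use the following standard properties.

\begin{fact}\label{fact:stab}
\leavevmode
\begin{enumerate}[(i)]
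\item There are at most $2^{3k^2}$ stabilizer states on $k$ qubits. They include $\psi_z$ whenever $z=(-1)^Q$ for a polynomial $Q:\F_2^k\to\F_2$ of degree at most $2$.
\item A Pauli projector $P$ maps a stabilizer state to a multiple of a stabilizer state. Hence $\calF(P\rho P)\le\calF(\rho)$, and appending qubits in the state $\ket0$ does not change $\calF$.
\item If $\braket{\phi|\phi'}\ne0$, then $\abs{\braket{\phi|\phi'}}^2=2^{-i}$ for an integer $i\ge0$, and $\ket{\phi'}$ is proportional to the image of $\ket\phi$ under $i$ Pauli projectors.
\item If $W_x$ and $W_y$ anticommute and $\rho\succeq0$, then $\tr(W_x\rho)^2+\tr(W_y\rho)^2\le\tr(\rho)^2$.
\end{enumerate}
\end{fact}

\begin{fact}[Bell difference sampling \cite{GNW21}]\label{fact:bell}
The operators $B_y=4^{-n}\sum_x(-1)^{[x,y]}W_x^{\otimes4}$ form a projective measurement, and $B_y\ket\phi^{\otimes4}=0$ unless $W_y\ket\phi=\pm\ket\phi$. If $\rho\succeq0$ and $\tr(\rho)\le1$, then $q_\rho(y)\coloneqq\tr(B_y\rho^{\otimes4})\le4^{-n}\sum_x\tr(W_x\rho)^2\le2^{-n}$.
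\end{fact}

\begin{fact}\label{fact:repeat}
If a tolerant tester runs a fixed $t$-copy test $N$ times and decides by any rule from the outcomes, then $N\Delta(t)\ge1/3$.
\end{fact}
\begin{proof}
The far states form a convex set. The close states are the union of the convex sets $\{\rho:\braket{\phi|\rho|\phi}\ge\eps_1\}$. The rotations $e^{i\pi W_x/4}$ generate the Clifford group up to phases, and each maps a pure state to one with fidelity at least $1/2\ge\eps_1$ to it. So this union is connected.

The acceptance probabilities in the two cases therefore form two closed intervals. Applying the definition of $\Delta(t)$ to $M$ and to $I-M$ shows that the intervals are within distance $\Delta(t)$. Some close state and some far state then have outcome sequences within total variation distance $N\Delta(t)$.
\end{proof}

\subsection{The Clifford Commutant}

Let $\Sigma_s$ be the set of $s$-dimensional subspaces $T\subseteq\F_2^s\oplus\F_2^s$ that contain the all-ones vector and satisfy $\abs x\equiv\abs y\pmod4$ for all $(x,y)\in T$. Define
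\[
R(T)\coloneqq\Big(\sum_{(x,y)\in T}\ket x\!\bra y\Big)^{\otimes n},\qquad
\alpha_T(\sigma)\coloneqq\tr\big(R(T)^\dagger\sigma^{\otimes s}\big),\qquad
\Tw_s(\sigma)\coloneqq\Ex_U\big[(U\sigma U^\dagger)^{\otimes s}\big],
\]
where $U$ is a uniformly random Clifford unitary. From the definitions, $\alpha_T(\sigma\otimes\sigma')=\alpha_T(\sigma)\alpha_T(\sigma')$ and $\tr(R(T)^\dagger R(T'))=2^{n\dim(T\cap T')}$.

\begin{fact}[{\cite[Theorem 4.3]{GNW21}}]\label{fact:commutant}
For $n\ge s-1$, the operators $R(T)$ with $T\in\Sigma_s$ form a basis of the commutant of $\{U^{\otimes s}:U\text{ Clifford}\}$.
\end{fact}

Thus $\Tw_s(\sigma)$ is the orthogonal projection of $\sigma^{\otimes s}$ onto their span, and is determined by the numbers $\alpha_T(\sigma)$.

\section{The Hard Instances}\label{sec:instances}

Let $\beta\in(0,1]$ be such that $\beta d$ is an even integer. Choose a uniformly random polynomial $Q:\F_2^k\to\F_2$ of degree at most $2$, and a uniformly random $x\in\{\pm1\}^d$ subject to $\sum_ax_a=\beta d$. Let $\nu_1$ be the distribution of the string $z_a=(-1)^{Q(a)}x_a$. Every $z$ in its support has $\calF(\psi_z)\ge\beta^2$.

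Let $\calD_w$ be the family of $w$-element subsets of $\F_2^k$ over which every polynomial of degree at most $2$ sums to zero. For $\abs S=w$,
\[
\Ex_{z\sim\nu_1}[\chi_S(z)]=\kappa_w\one[S\in\calD_w],\qquad\text{where }\kappa_w\coloneqq\Ex_x[\chi_S(x)].
\]
We first bound $\kappa_w$ and $\abs{\calD_w}$. We then reproduce the low moments of $\nu_1$ using only states of very small stabilizer fidelity.

\begin{lemma}\label{lem:kappa}
For $1\le w\le d$ we have $\abs{\kappa_w}\le(5\beta_w)^w$, where $\beta_w\coloneqq\max(\beta,\sqrt{w/d})$.
\end{lemma}
\begin{proof}
For any $x$ with sum $\beta d$, the coefficient of $u^w$ in $\prod_a(1+ux_a)$ is $\binom dw\kappa_w$. For complex $u$ we have $\abs{1+ux_a}^2\le\exp(2x_a\mathrm{Re}\,u+\abs u^2)$, so the product has modulus at most $\exp(\beta d\abs u+d\abs u^2/2)$. On the circle $\abs u=w/(\beta_wd)$ this is at most $e^{3w/2}\le5^w$. Cauchy's estimate and $\binom dw\ge(d/w)^w$ finish the proof.
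\end{proof}

\begin{lemma}\label{lem:dual}
There is an absolute constant $C_0$ such that
\[
\abs{\calD_w}\le(C_0/w)^wd^{w/2}2^{w^2/8}\quad\text{for }w\ge1,\qquad
\abs{\calD_w}\le(C_0/w)^wd^{w}2^{-k^2/2}\quad\text{for }w\ge2k.
\]
\end{lemma}
\begin{proof}
Counting ordered tuples, and allowing repeated entries, gives
\[
w!\,\abs{\calD_w}\le\sum_{a_1,\dots,a_w}\Ex_Q(-1)^{Q(a_1)+\dots+Q(a_w)}=d^w\Ex_Q\Big(\Ex_a(-1)^{Q(a)}\Big)^w.
\]
The alternating form $Q(a+b)+Q(a)+Q(b)+Q(0)$ is uniformly random. If its radical has dimension $r$, then expanding the square gives $(\Ex_a(-1)^{Q(a)})^2\le2^{r-k}$. There are at most $4\cdot2^{r(k-r)}$ subspaces of dimension $r$, and each lies in the radical with probability $2^{-r(k-r)-r(r-1)/2}$. Hence
\[
w!\,\abs{\calD_w}\le4d^w\sum_{r=0}^k2^{-r(r-1)/2-(k-r)w/2}=4d^{w/2}\sum_{r=0}^k2^{r(w+1-r)/2}.
\]
Completing the square shows that the last sum is $O(2^{(w+1)^2/8})$. If $w\ge2k$, its largest term is at $r=k$, so it is at most $(k+1)2^{k/2}d^{w/2}2^{-k^2/2}$, and $(k+1)2^{k/2}=2^{O(w)}$. Now use $w!\ge(w/e)^w$.
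\end{proof}

Fix $\Lambda\coloneqq10^5$.

\begin{proposition}\label{prop:match}
Suppose that $1\le m\le k^2\le\beta^2d$ and
\begin{equation}\label{eq:cond}
(\Lambda m\beta^2/w)^w\,\abs{\calD_w}\le1\qquad\text{for all }1\le w\le m.
\end{equation}
Then there is a distribution $\nu_0$ on $\{z:\calF(\psi_z)\le\Lambda k^2/d\}$, with density at most $2$ relative to the uniform distribution, such that $\Ex_{\nu_0}[g]=\Ex_{\nu_1}[g]$ for every $g$ of degree at most $m$.
\end{proposition}
\begin{proof}
Put $\ell_w=\kappa_w\sum_{S\in\calD_w}\chi_S$ and $\ell=1+\sum_{w=1}^m\ell_w$. Then $\Ex[\ell g]=\Ex_{\nu_1}[g]$ for every $g$ of degree at most $m$. However, $\ell$ may be negative, and it may put weight on states of large stabilizer fidelity. We show that both defects are confined to a very small set, and then move the contribution of that set onto its complement.

Lemma~\ref{lem:kappa} and \eqref{eq:cond} give $\norm{\ell_w}_2^2\le(25w/(\Lambda m))^w$. By Fact~\ref{fact:hyper} with $q=33m/w$, we have $\norm{\ell_w}_q\le(825/\Lambda)^{w/2}\le8^{-w}$. Markov's inequality yields
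\[
\Pr\big[\abs{\ell_w}>4^{-w}\big]\le2^{-wq}=2^{-33m}.
\]
For a fixed $\phi$, Hoeffding's inequality applied to the real and imaginary parts gives $\Pr[\abs{\braket{\phi|\psi_z}}^2>v/d]\le4e^{-v/4}$. Therefore
\[
\Pr\big[\calF(\psi_z)>\Lambda k^2/d\big]\le4\cdot2^{3k^2}e^{-\Lambda k^2/4}\le2^{-33m}.
\]
Let $G$ be the set where none of these $m+1$ events occurs. Then $\Pr[G^c]\le2^{-32m}$, and $\abs{\ell-1}\le1/3$ on $G$. Also $\norm\ell_2\le2$.

For real $g$ of degree at most $m$, H\"older's inequality gives
\[
\Ex\big[\one_{G^c}(1+\abs\ell)\abs g\big]\le\Pr[G^c]^{1/4}\,\norm{1+\abs\ell}_2\,\norm g_4\le2^{-8m}\cdot3\cdot6^m\norm g_1\le\tfrac14\norm g_1.
\]
It follows that $\Ex[\one_G\abs g]\ge\frac34\norm g_1$, and hence that $\abs{\Ex[\one_{G^c}\ell g]}\le\frac13\Ex[\one_G\abs g]$. So $g|_G\mapsto\Ex[\one_{G^c}\ell g]$ is a well-defined functional of norm at most $1/3$ on a subspace of $L^1(G)$. By the Hahn--Banach theorem it equals $\Ex[\one_Gug]$ for some function $u$ with $\abs u\le1/3$.

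Set $h=\one_G(\ell+u)$. Then $0\le h\le2$, and $\Ex[hg]=\Ex[\ell g]=\Ex_{\nu_1}[g]$ for all $g$ of degree at most $m$. Taking $g=1$ shows that $h$ is a probability density, and we let $\nu_0$ be its distribution.
\end{proof}

\section{Lower Bounds for Repeated Tests}\label{sec:repeated}

The entries of $\psi_z^{\otimes t}$ have degree at most $2t$ in $z$, so Proposition~\ref{prop:match} fools every test with $2t\le m$ exactly. To handle larger $t$, we show that the high Fourier levels of an acceptance probability are small.

\begin{lemma}\label{lem:levels}
Let $f(z)=\tr(M\psi_z^{\otimes t})$ with $0\preceq M\preceq I$. For every $w\ge1$,
\[
\norm{f^{=w}}_\infty\le2(4et/w)^{w/2}\qquad\text{and}\qquad\norm{f^{=w}}_2\le4(4t/d)^{w/4}.
\]
\end{lemma}
\begin{proof}
Define $p$ by $1-2p=e^{-2t/d}$, so that $0<p\le t/d$. Consider the unit vectors
\[
\ket{\Psi_z}=\bigoplus_{r\ge0}\sqrt{e^{-t}t^r/r!}\;\ket{\psi_z}^{\otimes r},\qquad
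\ket{\Phi_z}=\bigotimes_{a\in\F_2^k}\big(\sqrt{1-p}\ket0+z_a\sqrt p\ket1\big).
\]
If $z$ and $z'$ differ in $i$ places, then $\braket{\Psi_z|\Psi_{z'}}=e^{-2ti/d}=\braket{\Phi_z|\Phi_{z'}}$. So an isometry maps each $\ket{\Phi_z}$ to $\ket{\Psi_z}$. Apply it, measure $r$, reject if $r<t$, and otherwise run $M$ on the first $t$ copies. This defines an operator $0\preceq M'\preceq I$ with $\tr(M'\Phi_z)=\omega f(z)$. Here $\omega=\Pr[\mathrm{Poisson}(t)\ge t]\ge1/2$, because $t$ is a median of that distribution.

For complex $\zeta$ we have
\[
\omega\sum_w\zeta^wf^{=w}(z)=\tr\Big(M'\bigotimes_aY_a\Big),\qquad
Y_a=\begin{pmatrix}1-p&\zeta z_a\sqrt{p(1-p)}\\ \zeta z_a\sqrt{p(1-p)}&p\end{pmatrix}.
\]
The squared trace norm of $Y_a$ is $\tr(Y_a^\dagger Y_a)+2\abs{\det Y_a}\le1+4p\abs\zeta^2$. So the left side has modulus at most $e^{2t\abs\zeta^2}$. Cauchy's estimate on the circle $\abs\zeta^2=w/(4t)$ gives the first bound.

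For the second, let $\pi(B)=p^{\abs B}(1-p)^{d-\abs B}$ for $B\subseteq\F_2^k$. Then
\[
\omega\widehat f(S)=\sum_{B\triangle B'=S}\sqrt{\pi(B)\pi(B')}\,M'_{B,B'}.
\]
Let $\abs S=w$. In each term, $B$ or $B'$ contains at least half of $S$. The sets with this property have total $\pi$-mass at most $2^wp^{w/2}$. Since $M'$ is Hermitian, Cauchy--Schwarz gives
\[
\omega^2\widehat f(S)^2\le4(4p)^{w/2}\sum_B\pi(B)\abs{M'_{B,B\triangle S}}^2.
\]
Sum over $S$, and use that every row of $M'$ has norm at most $1$.
\end{proof}

\begin{corollary}\label{cor:tail}
Under the hypotheses of Proposition~\ref{prop:match}, if $\xi\coloneqq300t\beta^2/m\le1/16$, then every $f$ as in Lemma~\ref{lem:levels} satisfies $\abs{\Ex_{\nu_1}[f]-\Ex_{\nu_0}[f]}\le10\,\xi^{m/4}$.
\end{corollary}
\begin{proof}
The levels $w\le m$ cancel. Let $w>m$. Since $m\le\beta^2d$, both $\beta_w^2/w$ and $1/d$ are at most $\beta^2/m$. By Lemmas~\ref{lem:kappa} and~\ref{lem:levels},
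\[
\Big|\Ex_{\nu_1}[f^{=w}]\Big|=\Big|\kappa_w\Ex_Qf^{=w}\big((-1)^Q\big)\Big|\le2\xi^{w/2},\qquad
\Big|\Ex_{\nu_0}[f^{=w}]\Big|\le2\norm{f^{=w}}_2\le8\xi^{w/4}.
\]
Sum over $w>m$, using $\xi^{1/4}\le1/2$.
\end{proof}

We now choose parameters, for $\eps_1$ sufficiently small. Let $k$ be the least positive integer with $\Lambda k^2/2^k\le\eps_2$. Then $d\le2\Lambda k^2/\eps_2$ and $L\le k\le3L\le n$. Choose $\beta$ with $\beta d$ even and $\eps_1\le\beta^2\le2\eps_1$, so that $k^2\le\beta^2d\le4\Lambda Kk^2$. After appending $n-k$ qubits in the state $\ket0$, the states drawn from $\nu_1$ are close and those drawn from $\nu_0$ are far. By Lemma~\ref{lem:dual}, there is an absolute constant $C_1\ge1$ such that the left side of \eqref{eq:cond} is at most
\begin{align}
&\big(C_1mL\,2^{w/8}\eps_1/\sqrt{\eps_2}\big)^w&&\text{for }w\ge1,\label{eq:low}\\
&\big(C_1mKk^2/w^2\big)^w\,2^{-k^2/2}&&\text{for }w\ge2k.\label{eq:high}
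\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Take $m=2t$ and $C=16C_1^2$. The hypothesis and $\eps_2\le\eps_1$ imply $t\le2L$, so $m\le4L\le k^2$. For $w\le m$, the base in \eqref{eq:low} is at most $4C_1L^22^{t/4}\eps_1/\sqrt{\eps_2}\le1$. Proposition~\ref{prop:match} gives the two distributions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}(a) and (b)]
Take $m=\lfloor\gamma\tau\rfloor$ for a small constant $\gamma\le\delta/2$. Then $\gamma\tau/2\le m\le\gamma k^2$. We check \eqref{eq:cond} in two cases.

If $K\ge2^{L/4}$, then $m\le2\delta L$. Since $\eps_1/\sqrt{\eps_2}\le2^{-\delta L/2}$, the base in \eqref{eq:low} is at most $L^{O(1)}2^{-\delta L/4}\le1$ for all $w\le m$.

If $K<2^{L/4}$, then $k\le5L/4+O(\log L)$ and $\eps_1/\sqrt{\eps_2}\le2^{-3L/8}$. For $w\le2k$, the base in \eqref{eq:low} is at most $L^{O(1)}2^{-L/16}\le1$. For $2k\le w\le m$, the inequality $(m/w)^w\le e^m$ gives
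\[
\log\big(C_1mKk^2/w^2\big)^w\le m\log K+m\log\frac{e^2C_1k^2}{m}\le\gamma k^2\Big(1+\log\frac{e^2C_1}{\gamma}\Big).
\]
This is at most $k^2/2$ for small $\gamma$, so \eqref{eq:high} is at most $1$.

Proposition~\ref{prop:match} now gives (a) for $t\le\gamma\tau/4$. For (b), put $y=t\eps_1/\tau\le c$, so that $\xi\le1200y/\gamma$. If $c$ is small, then $10^4\xi\le\sqrt y\le1$. Corollary~\ref{cor:tail} gives $\Delta(t)\le(10^4\xi)^{m/4}\le y^{m/8}\le y^{c\tau}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
We may assume $y=t\eps_1/\tau\le c$. Fact~\ref{fact:repeat} and Theorem~\ref{thm:margin}(b) give $y^{c\tau}\ge\eps_1^D/3\ge2^{-(D+1)L}$. Since $\tau\ge L$, this forces $y\ge2^{-(D+1)/c}$.
\end{proof}

\section{A Matching Test for Mixed States}\label{sec:test}

Let $\Pi_s$ be the projector onto the span of the vectors $\ket\phi^{\otimes s}$, a space studied in \cite{GNW21}. Put $a_s(\rho)\coloneqq\tr(\Pi_s\rho^{\otimes s})$. Since $\Pi_s\succeq\phi^{\otimes s}$, we have $a_s(\rho)\ge\calF(\rho)^s$. We prove a converse that does not depend on $n$, first for the part of $\Pi_s$ supported on small affine subspaces and then in general.

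If $P$ is a product of commuting Pauli projectors, then the Hermitian operator $P^{\otimes s}$ preserves the range of $\Pi_s$, and so commutes with $\Pi_s$. This applies to $P_A=\sum_{v\in A}\ket v\!\bra v$ for an affine subspace $A\subseteq\F_2^n$. Let $D_A$ project onto the basis vectors $\ket{v_1,\dots,v_s}$ whose entries have affine span exactly $A$. Since $P_A^{\otimes s}=\sum_{A'\subseteq A}D_{A'}$, induction on $\dim A$ shows that $D_A$ also commutes with $\Pi_s$.

\begin{lemma}\label{lem:small}
Let $\rho\succeq0$ with $\tr(\rho)\le1$ and $\calF(\rho)\le\eps\le1$. If $j\ge1$ and $s\ge4j+6$, then
\[
\sum_{\dim A<j}\tr(\Pi_sD_A\rho^{\otimes s})\le2j\,2^{4j^2}s^{2j}\eps^{s-j}.
\]
\end{lemma}
\begin{proof}
Fix $A$ of dimension $r<j$, and let $\mathcal S_A$ be the set of stabilizer states supported in $A$. These correspond to the $r$-qubit stabilizer states, so $\abs{\mathcal S_A}\le2^{3j^2}$. By Fact~\ref{fact:stab}(iii), in the Gram matrix of their $s$-th tensor powers, the off-diagonal entries of each row have total modulus at most $\sum_{i\ge1}(2\cdot4^j\cdot2^{-s/2})^i\le1/3$. Its eigenvalues are thus at least $2/3$. These tensor powers span the range of $\Pi_sP_A^{\otimes s}$, so $\Pi_sP_A^{\otimes s}\preceq2\sum_{\phi\in\mathcal S_A}\phi^{\otimes s}$. Conjugating by $D_A$ gives
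\[
\tr(\Pi_sD_A\rho^{\otimes s})\le2\sum_{\phi\in\mathcal S_A}\big\lVert\sqrt\rho^{\,\otimes s}D_A\ket\phi^{\otimes s}\big\rVert^2.
\]

Classify the tuples that span $A$ by the set $J$ of the $r+1$ positions at which the affine span grows, starting with position $1$, and by the ordered affine basis $(v_i)_{i\in J}$. There are at most $s^j$ choices of $J$ and $2^{j^2}$ choices of basis. The part of $\ket\phi^{\otimes s}$ in one class is a product vector. Its factor at $i\in J$ is $\braket{v_i|\phi}\ket{v_i}$. Its factor at $i\notin J$ is $P_{A'}\ket\phi$, where $A'$ is the span of the earlier basis points.

By Fact~\ref{fact:stab}(ii), the image of this part under $\sqrt\rho^{\,\otimes s}$ has squared norm at most $\eps^{s-j}\prod_{i\in J}\braket{v_i|\rho|v_i}$. Cauchy--Schwarz over the classes gives
\[
\big\lVert\sqrt\rho^{\,\otimes s}D_A\ket\phi^{\otimes s}\big\rVert^2\le2^{j^2}s^{2j}\eps^{s-j}\sum_{(u_0,\dots,u_r)}\ \prod_{i=0}^r\braket{u_i|\rho|u_i},
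\]
where the sum is over ordered affine bases of $A$. A basis determines $A$, so these sums total at most $\sum_{r<j}\tr(\rho)^{r+1}\le j$ over all $A$.
\end{proof}

\begin{proposition}\label{prop:projector}
There is an absolute constant $C_2$ such that every state $\rho$ with $\calF(\rho)\le\eps\le1/2$ satisfies
\[
a_s(\rho)\le\eps^s\,(s/\eps)^{C_2\log(1/\eps)}\qquad\text{for all }s\ge1.
\]
\end{proposition}
\begin{proof}
Put $\lambda=\log(1/\eps)$ and $j=\lceil4\lambda\rceil+1$, so that $2^{-j}\le\eps^4/2$. We derive a recursion for all $\rho\succeq0$ with $\tr(\rho)\le1$ and $\calF(\rho)\le\eps$.

Let $E_y=(P_y^+)^{\otimes s}+(P_y^-)^{\otimes s}$. By Fact~\ref{fact:bell}, the projector $\sum_yB_y\otimes\Pi_sE_y$ fixes every $\ket\phi^{\otimes(s+4)}$. It therefore dominates $\Pi_{s+4}$, and
\[
a_{s+4}(\rho)\le\sum_yq_\rho(y)\,\tr(\Pi_sE_y\rho^{\otimes s}).
\]
By Fact~\ref{fact:stab}(iv), the $W_y$ with $\tr(W_y\rho)^2>\tr(\rho)^2/2$ commute. Since $a_s$ and $\calF$ are Clifford invariant, we may assume that they are all diagonal. Let $V$ index the $2^n$ diagonal Weyl operators.

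For $y\notin V$, write $\tr(\Pi_sE_y\rho^{\otimes s})=\sum_\pm a_s(P_y^\pm\rho P_y^\pm)$. Each $P_y^\pm\rho P_y^\pm$ has stabilizer fidelity at most $\eps$, and trace at most $\frac12(1+2^{-1/2})\tr(\rho)\le\frac78\tr(\rho)$. For $y\in V$, use $q_\rho(y)\le2^{-n}$ and the identity $2^{-n}\sum_{y\in V}E_y=\sum_A2^{-\dim A}D_A$. Splitting this sum at dimension $j$ and applying Lemma~\ref{lem:small}, we get for $s\ge4j+6$ that
\begin{equation}\label{eq:rec}
a_{s+4}(\rho)\le2\max_{y\notin V,\,\pm}a_s(P_y^\pm\rho P_y^\pm)+\frac{\eps^4}{2}a_s(\rho)+2j\,2^{4j^2}s^{2j}\eps^{s-j}.
\end{equation}

Fix $s_0$. Let $b_i<\infty$ be the supremum of $a_s(\rho)/\eps^s$ over $1\le s\le s_0$ and over $\rho\succeq0$ with $\calF(\rho)\le\eps$ and $\tr(\rho)\le(7/8)^i$. Use \eqref{eq:rec} for the indices that are at least $4j+10$, and $a_s\le1$ for the others. This gives
\[
b_i\le2\eps^{-4}b_{i+1}+b_i/2+H,\qquad\text{where }1\le H=(s_0/\eps)^{O(\lambda)}.
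\]
For $i=\lceil6\lambda\rceil$ we have $(7/8)^i\le\eps$, and so $b_i\le1$. Hence $b_0\le(6\eps^{-4})^{\lceil6\lambda\rceil}H=(s_0/\eps)^{O(\lambda)}$.
\end{proof}

To turn this into a test on $t\ge s$ copies, we combine $\Pi_s$ over all subsets of size $s$.

\begin{proof}[Proof of Theorem~\ref{thm:margin}(c)]
Let $s=\lceil C_3\tau\rceil$ for a large absolute constant $C_3\ge7$. Since $\tau\le L^2$ and $\log(1/\eps_2)\le2L$, we have $(s/\eps_2)^{C_2\log(1/\eps_2)}\le2^{C_3L^2/2}\le K^{s/2}$. By Proposition~\ref{prop:projector}, every far state has $a_s(\rho)\le\eps_1^sK^{-s/2}\le\eps_1^s2^{-s/2}$.

Let $s\le t\le s/(10\eps_1)$. Let $X$ be the sum of $\Pi_s$ over all $s$-element subsets of the $t$ copies, and take
\[
M\coloneqq X(I+X)^{-1}.
\]
Since $M\preceq X$, a far state is accepted with probability at most $\binom ts\eps_1^s2^{-s/2}$.

Now suppose that $\braket{\phi|\rho|\phi}\ge\eps_1$. Define $X_\phi\preceq X$ in the same way as $X$, with $\phi^{\otimes s}$ in place of $\Pi_s$. On the subspace where exactly $r$ copies are in the state $\phi$, it acts as $\binom rs$. The function $x/(1+x)$ is operator monotone, so $M\succeq X_\phi(I+X_\phi)^{-1}$. Therefore
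\[
\tr(M\rho^{\otimes t})\ge\tfrac12\Pr[\mathrm{Bin}(t,\eps_1)\ge s]\ge\tfrac12\binom ts\eps_1^s(1-\eps_1)^t\ge\tfrac12\binom ts\eps_1^s2^{-s/5}.
\]
The margin is at least $\frac14\binom ts\eps_1^s2^{-s/5}\ge(t\eps_1/(2s))^s$. This is at least $(t\eps_1/\tau)^{2s}$ when $t\eps_1/\tau\le1/(4C_3)$, which proves (c).
\end{proof}

\section{Lower Bounds for Adaptive Testers}\label{sec:adaptive}

Matching moments on average does not defeat a tester that estimates several statistics of the same input. We instead construct two individual states that agree on every Clifford-invariant statistic of bounded degree. We then show that, after a random Clifford unitary, a short output reveals almost nothing beyond those statistics.

\begin{lemma}\label{lem:pair}
Fix $j$, let $k$ be sufficiently large, and let $d=2^k$ and $n\ge2k$. There are $n$-qubit pure states $\sigma_0,\sigma_1$ such that
\[
\calF(\sigma_1)\ge1/d,\qquad\calF(\sigma_0)\le676k^4/d^2,\qquad\Tw_i(\sigma_0)=\Tw_i(\sigma_1)\text{ for all }i\le j.
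\]
Moreover, $\abs{\alpha_T(\sigma_b)}\le1$ for both $b$, all $s$ and all $T\in\Sigma_s$.
\end{lemma}
\begin{proof}
For $T\in\Sigma_s$, the number $\alpha_T(\psi_z)$ is an average of $d^s$ signs. So the vector $(\alpha_T(\psi_z))_{T\in\Sigma_j}$ takes at most $2^{O_j(k)}$ values, and independent uniform $z,z'$ give the same vector with probability at least $2^{-O_j(k)}$.

For a $2k$-qubit stabilizer state $\phi$, the polynomial $d\braket{\phi|\psi_z\otimes\psi_{z'}}$ has degree $2$ and $2$-norm $1$. By Fact~\ref{fact:hyper}, applied to its real and imaginary parts, its $q$-norm is at most $q$. Its modulus thus exceeds $2q$ with probability at most $2^{-q}$. With $q=13k^2$, a union bound gives $\calF(\psi_z\otimes\psi_{z'})\le676k^4/d^2$ except with probability $2^{-k^2}$.

For large $k$, some pair $z,z'$ has both properties. Let $\sigma_1=\psi_z\otimes\psi_z$ and $\sigma_0=\psi_z\otimes\psi_{z'}$, each padded with $\ket0$ qubits. Since $\ket{\psi_z}$ is real, $\psi_z\otimes\psi_z$ has fidelity $1/d$ with the stabilizer state $d^{-1/2}\sum_a\ket{a,a}$. Multiplicativity of $\alpha_T$ gives the bound on $\abs{\alpha_T(\sigma_b)}$ and, by Fact~\ref{fact:commutant}, the equality of the twirls for $i=j$. Partial traces give the equality for $i<j$.
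\end{proof}

\begin{lemma}\label{lem:variance}
Let $\sigma$ be either of these states, let $i\le j$, and let $0\preceq M\preceq I$ act on $i$ copies. For a uniformly random Clifford unitary $U$, the variance of $\tr(M(U\sigma U^\dagger)^{\otimes i})$ is $O_j(2^{-n/2})$.
\end{lemma}
\begin{proof}
Let $s\le2j$. The Gram matrix of the $R(T)$ has diagonal entries $2^{ns}$ and off-diagonal entries at most $2^{ns-n}$. Each $R(T)$ has trace norm at most $2^{ns}$, by Cauchy--Schwarz. Inverting the Gram matrix shows that $\Tw_s(\sigma)$ is within $O_j(2^{-n})$ in trace norm of $2^{-ns}\sum_{T\in\Sigma_s}\alpha_T(\sigma)R(T)$. The second moment is therefore
\[
2^{-2ni}\sum_{T\in\Sigma_{2i}}\alpha_T(\sigma)\,\tr\big((M\otimes M)R(T)\big)+O_j(2^{-n}).
\]
Let $T_1$ and $T_2$ be the subspaces of $T$ supported on the first and on the last $i$ copies. The $T$ with $T=T_1\oplus T_2$ correspond exactly to pairs of elements of $\Sigma_i$. Their terms add up to the square of the mean, up to $O_j(2^{-n})$.

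Every other $T$ has $\dim T_1+\dim T_2\le2i-1$. Index the entries of $M$ by $u\in(\F_2^{2i})^n$, so that
\[
\tr\big((M\otimes M)R(T)\big)=\sum_{(u,v)\in T^n}M_uM_v.
\]
Apart from zero rows and columns, the indicator matrix of $T^n$ is a direct sum of all-ones blocks of size $\abs{T_1}^n\times\abs{T_2}^n$. Its operator norm is thus at most $2^{ni-n/2}$. Since $\sum_u\abs{M_u}^2\le2^{ni}$, each such $T$ contributes at most $2^{-n/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $d=2^k$ be the least power of two with $d\ge1352KL^4$, and put $\theta=\eps_1d$. If $C\ge2704$, then $\theta\le\theta_0\le1$. Hence $4\log L\le k\le L$, and Lemma~\ref{lem:pair} applies for small $\eps_1$. Choose a uniformly random Clifford unitary $U$, and give the tester copies of
\[
\rho_b=\theta\,U\sigma_bU^\dagger+(1-\theta)I/2^n.
\]
For every $U$ we have $\calF(\rho_1)\ge\eps_1$ and $\calF(\rho_0)\le676\eps_1k^4/d+2^{-n}\le\eps_2$.

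Expand $\rho_b^{\otimes t}$ as a mixture over the set $J$ of positions that hold $U\sigma_bU^\dagger$. The terms with $\abs J>j$ have total weight at most $\binom t{j+1}\theta^{j+1}$. Define an \emph{ideal} $t$-copy state by replacing those terms with the maximally mixed state and averaging all other terms over $U$. By Lemma~\ref{lem:pair}, the ideal state depends on neither $U$ nor $b$.

Fix a POVM with at most $2^{n/8}$ outcomes. For each outcome and each $J$ with $\abs J\le j$, averaging out the maximally mixed positions leaves an operator to which Lemma~\ref{lem:variance} applies. So the total variation distance between the real and ideal outcome distributions has expectation over $U$ at most
\[
\mu\coloneqq\binom t{j+1}\theta^{j+1}+2^{n/8}\cdot O_j(2^{-n/4}).
\]

Now run the tester with a fresh ideal state in every iteration. Couple this run with the real one until their outcomes first differ. The probability of a difference is at most the sum, over iterations, of the one-step distance averaged over \emph{ideal} histories. These histories are independent of $U$, so this probability is at most $N\mu$. The transcripts for $b=0$ and $b=1$ are therefore within total variation distance $2N\mu$, and correctness requires $2N\mu\ge1/3$.
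\end{proof}

\section{Conclusion}

For repeated constant-copy tests, the exponent in the condition $\eps_2\le\eps_1^{O(1)}$ of \cite{IL24} is at least $2$. Any fixed exponent strictly between $1$ and $2$ costs $\Theta(\log(1/\eps_1))$ copies per iteration, and $\Omega(\eps_1^{-1}\log(1/\eps_1))$ if the number of iterations is to remain polynomial.

We do not determine whether constant-copy tests can approach the exponent $2$, or whether the six-copy test attains the exponent $6$. For adaptive short-output testers with polynomially many iterations, our bound on $t$ is roughly $\eps_2/\eps_1^2$. It would be interesting to raise it to roughly $1/\eps_1$, as in Corollary~\ref{cor:poly}.

\appendix

\section{Soundness for Mixed States from Soundness for Pure States}\label{app:transfer}

Proposition~\ref{prop:projector} also implies that mixed states do not worsen the soundness exponent of the six-copy test.

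\begin{theorem}
Let $c>0$ and $\kappa\ge1$, and suppose that $\calF(\psi)\ge c\,\eta(\psi)^\kappa$ for all pure states $\psi$. Then every mixed state $\rho$ satisfies
\[
\calF(\rho)\log^2\big(2/\calF(\rho)\big)\ge\Omega_{c,\kappa}\big(\eta(\rho)^\kappa\big).
\]
\end{theorem}
\begin{proof}
Since $\eta(\rho)\le1$, we may assume $\eps\coloneqq\calF(\rho)\le1/2$. Let $\ket g$ be a circularly symmetric complex Gaussian vector with covariance $\rho$, and let $\Gamma=\ket g\!\bra g$. By Wick's formula, $\Ex[\Gamma^{\otimes s}]=\sum_\pi\pi\rho^{\otimes s}$, where $\pi$ ranges over the permutations of the copies. Since $\Pi_s\pi=\Pi_s$, this gives
\[
\Ex[\calF(\Gamma)^s]\le\Ex[a_s(\Gamma)]=s!\,a_s(\rho),\qquad\Ex[\tr(\Gamma)^{12}]\le12!.
\]
Take $s=\lceil2\log^2(1/\eps)\rceil\ge2$. Proposition~\ref{prop:projector} shows that $\Ex[\calF(\Gamma)^s]^{1/s}=O(\eps\log^2(1/\eps))$.

The function $\eta$ is convex and homogeneous of degree $6$, and $\Ex[\Gamma]=\rho$. Apply the hypothesis to the pure state $\Gamma/\tr(\Gamma)$, and then Cauchy--Schwarz:
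\[
\eta(\rho)\le\Ex[\eta(\Gamma)]\le c^{-1/\kappa}\Ex\big[\tr(\Gamma)^{6-1/\kappa}\calF(\Gamma)^{1/\kappa}\big]\le O_{c,\kappa}\Big(\big(\eps\log^2(1/\eps)\big)^{1/\kappa}\Big).\qedhere
\]
\end{proof}

The inverse theorem \cite[Theorem 1.1]{MT24} bounds $\calF(\psi)$ below by a constant times a fixed power of $2^{-n}\sum_x\tr(W_x\psi)^4$, and this quantity is at least $\eta(\psi)$. The test of \cite{IL24} therefore achieves the same soundness exponent on mixed states, up to the logarithmic factor above.

\end{document}
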